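# Decentralized Learning in Finite Markov Chains: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper concerns the theorem of Wheeler and Narendra that reward-inaction automata, one at each state of an unknown ergodic Markov chain, are jointly ε-optimal. The theorem is false as published. In a three-state chain with optimal reward 1/3 per step, the published scheme can be made to earn arbitrarily little, for all sufficiently small step sizes. The cause is the unbounded memory of the response. When one running total is replaced by a constant, the conclusion holds for every ergodic chain and has a short, self-contained proof that needs no theory of automata games.**

## I. Introduction

A controlled Markov chain invites decentralization, since each state can be given its own decision maker. Wheeler and Narendra [1] proposed a scheme in which each decision maker sees only the reward and the time accumulated between visits to its state. Their principal result [1, Theorem 3] asserts that a small enough step size brings the group within $\epsilon$ of the optimal average reward. The result also appears in [2] and is the starting point for the extension to Markov games in [3].

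The only argument for it known to us is that of [1]. It replaces the chain by a limiting game and shows that this game has one equilibrium. It then applies a convergence theorem for games, which rests on a classification of stationary points, the theory of compact Markov processes, and an approximation uniform over infinite time. The first step is invalid, and the assertion itself fails (Theorem 1 below). We know of no earlier report of this.

We therefore cannot prove the theorem for the scheme as printed. We prove its conclusion, with the same assumptions on the chain, the same observations, and the same probability update, after one change in the response (Theorem 2). The proof shows that the response tracks the gain of the chosen action, that the mean motion approaches the optimum, and that a supermartingale keeps the process there.

Several ideas are borrowed. The comparison of gains in Section II goes back to Howard [4]. Letting estimates move faster than the policy is the actor–critic principle analyzed by Konda and Borkar [5]. Lemma 2 adapts an argument of Agarwal, Kakade, Lee, and Mahajan [6] for discounted policy gradient, used in continuous time in [7]: the values converge, and no limiting advantage can be positive. The passage to a differential equation is the weak convergence method [8], with unspecified update rates as in [9]. Supermartingale bounds for reward-inaction schemes go back to Norman [10]; see also [11]. The counterexample is related to the "hot stove" effect [12], and a different failure involving sample averages is given in [13].

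Section II states the control problem. Section III gives the published scheme and the counterexample. Section IV proves the corrected theorem, independently of the counterexample.

## II. The Controlled Chain

The states are $1,\dots,N$, and each has finitely many actions. Action $k$ in state $i$ leads to $j$ with probability $t^i_j(k)$ and then pays $r^i_j(k)\in[0,1]$. Put $q^i_k=\sum_j t^i_j(k)r^i_j(k)$.

*Assumption 1:* Every deterministic stationary policy $\alpha$ yields an ergodic, and in particular irreducible, chain.

Let $S$ be the compact set of randomized stationary policies $p=(p^i_k)$. For $p\in S$ the transition matrix $P(p)$ is irreducible. Write $\pi(p)$ for its stationary distribution and $J(p)$ for its gain, the long-run reward per step. Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the chain and may change from line to line.

*Comparison of Policies:* By irreducibility, for each $v\in\mathbb R^N$ the system

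$$\lambda\mathbf 1+h-P(p)h=v,\qquad h_N=0 \tag{1}$$

has exactly one solution $(\lambda,h)$, and $\lambda=\pi(p)\cdot v$. Cramer's rule and compactness show that the solution operator is smooth and bounded on $S$, and that $\pi_i(p)\ge c$.

For $v_i=\sum_kp^i_kq^i_k$, denote the solution by $(J(p),h(p))$. The *advantages* are defined by the first equation below, and (1) gives the second:

$$A^i_k(p)=q^i_k+\sum_jt^i_j(k)h_j(p)-h_i(p)-J(p),\qquad \sum_kp^i_kA^i_k(p)=0. \tag{2}$$

Averaging under the stationary law of another policy $p'$ cancels the terms in $h$, so

$$J(p')-J(p)=\sum_i\pi_i(p')\sum_k p'^{\,i}_kA^i_k(p). \tag{3}$$

Let $p[i,k]$ be $p$ with $p^i$ replaced by the unit vector $e_k$. Put $J^i_k(p)=J(p[i,k])$ and $\pi^i_k(p)=\pi_i(p[i,k])$. By (2) and (3),

$$J^i_k-J=\pi^i_kA^i_k. \tag{4}$$

Fix a maximizer $p^*$ of $J$ on $S$, with value $J^*$. By (4), every $A^i_k(p^*)\le0$. Call $k$ *good* at $i$ if $A^i_k(p^*)=0$, and *bad* otherwise. Each state has a good action, by (2). Let $z^i(p)$ be the total probability of the bad actions at $i$, and let $z=\max_iz^i$. Applying (3) with base point $p^*$ gives

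$$c\,z(p)\le J^*-J(p)\le C\,z(p). \tag{5}$$

Thus a policy is optimal exactly when it uses only good actions, and $J^*$ is attained by a deterministic policy.

*Return Times:* Given $i$, list the states, beginning with $i$, so that each later state can move to an earlier one under each of its actions. The list can be completed, since otherwise some deterministic policy would never leave the unlisted states. Hence, however actions are chosen,

$$\Pr\{\text{a visit to } i \text{ in the next } N \text{ steps}\mid\text{past and current action}\}\ge c. \tag{6}$$

An *excursion* from $i$ is the stretch between consecutive visits to $i$. By (6), its length has conditional second moment at most $C$.

*Problem:* Learn the good actions, with each decision maker observing only its own actions and the rewards and lengths of its own excursions.

## III. The Published Learning Scheme

Each state has an automaton, which is trivial if there is only one action. Suppose the chain returns to $i$ after an excursion that began with action $k$, lasted $T$ steps, and earned $R\in[0,T]$. Automaton $i$ computes a response $\beta'\in[0,1]$ and performs the linear reward-inaction update

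$$p^i\leftarrow p^i+a\beta'(e_k-p^i),\qquad 0<a<1. \tag{7}$$

It then draws its next action from $p^i$. We write $x_n$ for the state at time $n$, and $p(n)$ for the policy after the update and before the draw. All $p^i_k(0)$ are positive.

In the scheme T1 of [1], the automaton keeps the total reward $\rho^i_k$ and total length $\eta^i_k$ of all earlier excursions begun with $k$. With $\beta^i_k$ denoting the previous response to $k$, the new response is

$$\beta'=\frac{\rho^i_k+R}{\eta^i_k+T}=\frac{\eta^i_k\beta^i_k+R}{\eta^i_k+T}. \tag{8}$$

Performance is measured by

$$\mathcal J(n)=\sum_\alpha J(\alpha)\prod_ip^i_{\alpha_i}(n).$$

Theorem 3 of [1] asserts that, for each $\epsilon>0$ and all sufficiently small $a$,

$$\lim_{n\to\infty}E\,\mathcal J(n)>J^*-\epsilon. \tag{9}$$

In [1] the sum is written with the conditional mean response $s(\alpha,n)$ in place of $J(\alpha)$, and $s(\alpha,n)\to J(\alpha)$ is asserted. The following example refutes both forms.

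| State | Action | Probabilities of moving to $1,2,3$ | Reward |
|---|---|---|---|
| 1 | go | $(0,\,1,\,0)$ | $1$ |
| 1 | wait | $(1-\theta,\,\theta,\,0)$ | $\mu$ |
| 2 | return | $(1-\theta,\,0,\,\theta)$ | $0$ |
| 2 | detour | $(0,\,0,\,1)$ | $0$ |
| 3 | (no choice) | $(\theta,\,0,\,1-\theta)$ | $0$ |

Here $0<\theta<1$ and $0<\mu<1/3$. Every policy permits the cycle $1,2,3,1$ and a loop at 3, so Assumption 1 holds. The unique optimal policy is (go, return), with $J^*=1/3$.

*Theorem 1:* For each $\mu\in(0,1/3)$ there is a $\theta$ with the following property. Start T1 in state 1 with uniform action probabilities. For all sufficiently small $a$, with probability at least $1-\mu$, go is used only finitely often. Moreover,

$$\limsup_{n\to\infty}E\,\mathcal J(n)\le2\mu,$$

and the same bound holds for the expected response.

*Outline of Proof:* During the first $1/a$ excursions, automaton 2 cannot avoid frequent detours. These add so much time to the denominator of (8) for go that automaton 1 abandons go before its response can recover. Appendix A gives the complete proof.

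*Comment:* The faulty step in [1, Section IV-C] is the passage from responses to the payoffs $J(\alpha)$. The ratio (8) reflects the policies in force during all past uses of an action. Ergodicity does not make it reflect the current policy.

## IV. Decentralized Learning with Bounded Memory

Section IV-A gives the corrected response and the one estimate needed for it. Section IV-B treats the mean motion. Section IV-C combines the two.

### A. The Updating Procedure

Replace $\eta^i_k$ in the last expression of (8) by a constant $L$:

$$\beta'=\frac{L\beta^i_k+R}{L+T}. \tag{10}$$

The automaton uses $\beta'$ in (7) and stores it as the new $\beta^i_k$. Initial values in $[0,1]$ are arbitrary. Call this scheme T1($L$), and put

$$\nu=aL+1/L.$$

We assume $\nu<1$ throughout. The choice $L=a^{-1/2}$ gives $\nu=2\sqrt a$ and leaves $a$ as the only parameter.

*Lemma 1:* Condition on the history up to a visit to $i$ at time $n$, and on the action $k$ then drawn. Put $\beta=\beta^i_k$ and $G=J^i_k(p(n))$. Let $d(\cdot)$ be the distance to a given closed interval containing $G$. Then the next response satisfies $|\beta'-\beta|\le T/L$ and

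$$E\,d(\beta')^2-d(\beta)^2\le-\frac2L\,d(\beta)^2+\frac C{L^2}. \tag{11}$$

*Proof:* The first claim follows from $\beta'-\beta=(R-\beta T)/(L+T)$.

Let $\tilde p=p(n)[i,k]$ and $h=h(\tilde p)$, and let $r_s$ be the reward at step $s$. The excursion ends where it starts, so

$$R-GT=\sum_{s=n}^{n+T-1}\bigl(r_s+h_{x_{s+1}}-h_{x_s}-G\bigr).$$

The first term has mean $A^i_k(\tilde p)=0$. A later term, with $x_s=j\ne i$, has conditional mean $\sum_lp^j_l(s)A^j_l(\tilde p)$. This is $O(a(s-n))$, because by (2) it vanishes when $p(s)$ is replaced by $p(n)$. Hence $E[R-GT]=O(aET^2)=O(a)$.

Replacing the denominator $L+T$ by $L$ changes $\beta'-\beta$ by at most $T^2/L^2$. Since $a\le1/L$,

$$E[\beta'-\beta]=(G-\beta)\,ET/L+O(L^{-2}).$$

Let $\hat\beta$ be the point of the interval nearest to $\beta$. It lies between $\beta$ and $G$, so $(\beta-\hat\beta)(G-\beta)\le-d(\beta)^2$. Now take expectations in

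$$d(\beta')^2\le(\beta'-\hat\beta)^2=d(\beta)^2+2(\beta-\hat\beta)(\beta'-\beta)+(\beta'-\beta)^2$$

and use $ET\ge1$. ∎

### B. A Property of the Mean Motion

If the response to $k$ were exactly $J^i_k(p)$, the mean increment in (7) would be $aF^i(p)$, where

$$F^i_k(p)=p^i_k\Bigl(J^i_k(p)-\sum_lp^i_lJ^i_l(p)\Bigr).$$

The next lemma allows the states to move at arbitrary comparable rates. This spares us from computing how often each is visited.

*Lemma 2:* Let $f:[0,\infty)\to S$ be Lipschitz, with all $f^i_k(0)>0$. Suppose $\dot f^i=w_i(t)F^i(f)$ almost everywhere, where the $w_i$ are measurable and $c\le w_i\le1$. Then $J(f(t))\to J^*$.

*Proof:* Evaluate all functions along $f$, and put $B_i=\sum_kf^i_k\pi^i_kA^i_k$. The coordinates of $f$ stay positive, since their relative rates of change are bounded. By (4),

$$\frac d{dt}\log f^i_k=w_i\pi^i_kA^i_k-w_iB_i. \tag{12}$$

By (2) and the Cauchy–Schwarz inequality,

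$$v_i:=\sum_k\dot f^i_kA^i_k=w_i\sum_kf^i_k\pi^i_k(A^i_k)^2\ \ge\ (w_iB_i)^2.$$

Differentiating $\sum_kf^i_kA^i_k=0$ gives $\dot J\mathbf 1+\dot h-P\dot h=v$, which is again the system (1). Therefore

$$\dot J=\pi\cdot v\ge c\sum_iv_i,\qquad |\dot h|\le C\sum_iv_i.$$

Since $0\le J\le1$, each $v_i$ has integral at most $C$. It follows that $J$, $h$, and all advantages converge, and that $\int_0^t|w_iB_i|=O(\sqrt t)$.

If some $A^i_k$ had a positive limit, (12) would give $\log f^i_k\to+\infty$, which is impossible. So all limiting advantages are nonpositive, and (3) with $p'=p^*$ gives $\lim J\ge J^*$. ∎

### C. Convergence of the Controllers

We first show that the process comes near the optimal policies, and then that it stays there.

*Lemma 3:* Fix $p(0)$ and $\xi>0$, and let $\sigma$ be the first $n$ with $z(p(n))<\xi$. Then $\Pr\{\sigma<\infty\}\to1$ as $\nu\to0$.

*Proof:* Fix a state $i$ and $t_0>0$, and put $M=\lceil t_0/a\rceil$. Let $\tau_0<\tau_1<\cdots$ be the visits to $i$. Let $k_m$ be the action drawn at $\tau_m$ and $\beta'_m$ the response to it. At time $\tau_m$ define

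$$V_m=\sum_k\bigl(\beta^i_k-J^i_k(p)\bigr)^2,$$

and let $d_m^2$ be the term with $k=k_m$. Over the next excursion each $J^i_k(p)$ moves by $O(aT)$. Lemma 1, with the interval $\{G\}$, gives

$$EV_{m+1}-EV_m\le-\frac2L\,Ed_m^2+C(L^{-2}+a).$$

Summing yields $a\sum_{m<M}Ed_m^2\le C(1+t_0)\nu$. By Cauchy–Schwarz and $|\beta'-\beta|\le T/L$,

$$a\sum_{m<M}E\bigl|\beta'_m-J^i_{k_m}(p(\tau_m))\bigr|\to0.$$

So in sums of the increments (7) we may replace $\beta'_m$ by $J^i_{k_m}(p(\tau_m))$. The resulting terms are $O(a)$ and have conditional means $aF^i(p(\tau_m))$. By Doob's inequality, replacing them by these means causes a maximal error $O(a\sqrt M)$ in $L^2$. An unfinished excursion contributes $O(a)$. Thus, in probability,

$$\max_{n\le t_0/a}\Bigl|p^i(n)-p^i(0)-a\sum_{s<n}\mathbf 1\{x_s=i\}F^i(p(s))\Bigr|\to0. \tag{13}$$

Define piecewise linear paths by $f(an)=p(n)$ and $u_i(an)=a\,\#\{s<n:x_s=i\}$. They are uniformly Lipschitz with fixed initial values, so $(f,u)$ lies in a fixed compact set for locally uniform convergence. Every sequence of parameters with $\nu\to0$ therefore has a subsequence along which the laws of $(f,u)$ converge.

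On this compact set $\int_0^tF^i(f)\,du_i$ is continuous in $(f,u)$, being a uniform limit of its Riemann sums. By (13), almost surely under the limit law,

$$f^i(t)=p^i(0)+\int_0^tF^i(f)\,du_i\qquad\text{for all } i,t.$$

Apply (6) to consecutive blocks of $N$ steps and use Chebyshev's inequality. In the limit this gives $u_i(t')-u_i(t)\ge c(t'-t)$ for all rational $t<t'$. Hence $w_i=\dot u_i\in[c,1]$ almost everywhere.

By Lemma 2 and (5), the limit path almost surely enters $\{z<\xi\}$. The paths that do so form an open set. By the portmanteau theorem, its probability tends to one along the subsequence. Since the original sequence was arbitrary, the lemma follows. ∎

*Lemma 4:* Let $\xi$ and $\nu$ be sufficiently small, and condition on the history up to $\sigma<\infty$. With probability at least $1-C(\xi+\nu)$, bad actions are used only finitely often and $z(p(n))\to0$.

*Proof:* We have $z(p[i,k])=1$ for bad $k$, and $z(p[i,k])\le z(p)$ for good $k$. By (5), there are $\gamma,\delta\in(0,1/2]$, depending only on the chain, such that with $g=J^*-2\gamma$,

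$$z(p)<\delta\ \Longrightarrow\ J^i_k(p)\le g\ \text{ for bad }k,\qquad J^i_k(p)\ge g+\gamma\ \text{ for good }k. \tag{14}$$

Take $\xi<\delta$, and let $\zeta$ be the first time after $\sigma$ at which $z\ge\delta$.

Fix $i$, and write $y=z^i$ and $\kappa=aL/\gamma$. Put $d_k=(g+\gamma-\beta^i_k)_+$ for good $k$, and $d_k=(\beta^i_k-g)_+$ for bad $k$. Define

$$U=y\Bigl(1+\kappa\sum_{k\text{ good}}d_k^2\Bigr)+\kappa\sum_{k\text{ bad}}d_k^2.$$

The good terms carry a factor $y$, and the bad terms change only with probability $y$. Every error in the drift will therefore be proportional to $y$.

Consider an excursion from $i$ that begins with action $k$ at a time in $[\sigma,\zeta)$, and let $\Delta$ denote the change over it. By (14) and Lemma 1,

$$\kappa E[\Delta(d_k^2)\mid k]\le a(-2d_k^2/\gamma+C\nu),\qquad E[\beta'\mid k]=\beta^i_k+O(\nu).$$

If $k$ is good, then $\Delta y=-a\beta'y$, so $\Delta U\le y(-a\beta'+\kappa\Delta(d_k^2))$. Since $\beta^i_k\ge g+\gamma-d_k$,

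$$E[\Delta U\mid k]\le ay\bigl(-g-\gamma+d_k-2d_k^2/\gamma+C\nu\bigr).$$

If $k$ is bad, then $\Delta U=a\beta'(1-y)(1+O(\nu))+\kappa\Delta(d_k^2)$. Since $\beta^i_k\le g+d_k$,

$$E[\Delta U\mid k]\le a\bigl((1-y)g+d_k-2d_k^2/\gamma+C\nu\bigr).$$

The two cases have probabilities $1-y$ and $y$, so the terms in $g$ cancel. Also $d-2d^2/\gamma\le\gamma/8$ for every $d$, and $y<1/2$. Given the history before the draw, for small $\nu$,

$$E[\Delta U]\le ay\bigl(-(1-y)\gamma+\gamma/4+C\nu\bigr)\le-a\gamma y/8. \tag{15}$$

Observe $U$ at the visits to $i$ from $\sigma$ onward, stopping at the first visit at or after $\zeta$. By (15) this is a nonnegative supermartingale. Its initial value is at most $\xi+a+C\kappa\le\xi+C\nu$.

If $\zeta<\infty$ and $x_\zeta=i$, this supermartingale reaches $\delta$, because only $p^i$ changes at time $\zeta$ and $U\ge y$. The maximal inequality, summed over $i$, gives

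$$\Pr\{\zeta<\infty\}\le N(\xi+C\nu)/\delta.$$

Finally, (15) shows that the sum of $y$ over the visits to $i$ in $[\sigma,\zeta)$ has finite expectation. This is also the expected number of bad actions drawn at those visits. Both conclusions therefore hold almost surely on $\{\zeta=\infty\}$. ∎

*Theorem 2:* Let Assumption 1 hold, let all $p^i_k(0)>0$, and let every automaton use T1($L$). For each $\epsilon>0$ there is a $\nu^*>0$ such that, whenever $aL+1/L<\nu^*$:

i) with probability greater than $1-\epsilon$, only good actions are used from some time on, and $\mathcal J(n)\to J^*$;

ii) $\displaystyle\lim_{n\to\infty}E\,\mathcal J(n)>J^*-\epsilon$.

In particular, with $L=a^{-1/2}$ there is an $a^*\in(0,1)$ such that (9) holds for every $a<a^*$.

*Proof:* Choose $\xi$ small, and then $\nu^*$ small. Lemmas 3 and 4 give i), since $z(p(n))\to0$ implies $\mathcal J(n)\to J^*$. As $0\le\mathcal J(n)\le J^*\le1$, Fatou's lemma gives $\liminf E\,\mathcal J(n)>J^*-\epsilon$. Appendix B checks separately that the limit exists. ∎

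## V. Conclusion and Comments

The claim of [1], that local reward-inaction automata can optimize an unknown ergodic chain, holds when their responses average over many excursions but over far fewer than $1/a$. It fails when they average over the entire past.

i) The proof allows several optimal policies and does not use aperiodicity.

ii) T1($L$) stores one number in $[0,1]$ per action in place of two unbounded totals. In [1, Section VI] a modified response is anticipated for practical reasons. Theorem 1 shows that the unmodified response also fails mathematically.

iii) The threshold $\nu^*$ depends on the chain, on $p(0)$, and on $\epsilon$. Lemma 3 uses compactness and gives no explicit value.

iv) The theorem of [1] on general identical payoff games is not used, and no claim is made about it.

## Appendix

### A. Proof of Theorem 1

Set

$$K=128/\mu^2,\qquad \theta=\frac1{1600(K+2)^2},\qquad M=\lfloor1/a\rfloor,$$

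with $a\le1/2$. Number the excursions from state 1 by $m=1,2,\dots$, and let $y_m$ be the probability of go at the start of the $m$th. A go excursion earns exactly 1, and a wait excursion earns exactly $\mu$. Below, $o(1)$ refers to $a\to0$ with $\mu$ fixed.

*i) The first $M$ excursions.* Each automaton updates at most once per excursion, and an update multiplies a probability by at least $1-a$. Through the start of excursion $M+1$, all four action probabilities are therefore at least $\frac12(1-a)^M\ge\frac18$.

Each of the first $M$ excursions thus uses both go and detour with conditional probability at least $1/64$. It then spends a geometric time of mean $1/\theta$ in state 3. Conditional variances are bounded independently of $a$. By Chebyshev's inequality, with probability $1-o(1)$, after $M$ excursions wait has been used at least $M/10$ times and

$$\eta^1_{\rm go}\ge\frac1{100a\theta}. \tag{A.1}$$

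*ii) Responses to wait.* The $l$th wait excursion lasts at most $1+I_l(1+H_l)$. Here $I_l$ indicates the move to state 2, and $H_l$ is the time spent in state 3 should it be entered. The pairs $(I_l,H_l)$ can be drawn independently in advance, with a law not depending on $a$. The bound has mean $2+\theta<3$.

By the strong law and step i), with probability $1-o(1)$ every response to wait after excursion $M$ is at least $\mu/3$.

*iii) Further uses of go.* Condition on a history of $M$ excursions satisfying (A.1). Let $\zeta$ be the first $m>M$ at which either wait receives a response below $\mu/3$, or go is used for the $\lceil K/a\rceil$th time since excursion $M$.

Through excursion $\zeta$, go earns at most $(K+2)/a$ in total. By (A.1), its responses for $M<m\le\zeta$ are at most $100\theta(K+2)$. The increases of $y$ over these excursions therefore total at most $100\theta(K+2)^2=1/16$. Since $y_{M+1}\le7/8$, we have $y_m\le15/16$ throughout, and the decreases total at most 1.

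Each wait with $M<m<\zeta$ decreases $y$ by at least $a\mu y_m/3$. Hence, on every path,

$$\sum_{M<m\le\zeta}y_m\mathbf 1\{\text{wait at }m\}\le\frac3{a\mu}+1\le\frac4{a\mu}.$$

The event $\{m\le\zeta\}$ is determined before the $m$th draw, and on it wait has conditional probability at least $1/16$. Taking expectations gives

$$E\,\#\{m:M<m\le\zeta,\ \text{go at }m\}=E\sum_{M<m\le\zeta}y_m\le\frac{64}{a\mu}.$$

By Markov's inequality, this count reaches $K/a$ with probability at most $64/(K\mu)=\mu/2$.

*iv) Conclusion.* Steps i)–iii) show that, with probability at least $1-\mu/2-o(1)$, (A.1) holds and $\zeta=\infty$. On this event go is used finitely often, $y_m\to0$, and all one-step rewards are eventually at most $\mu$. Both $\mathcal J(n)$ and the responses delivered then have upper limit at most $\mu$. They are always at most 1, so for small $a$ their expectations have upper limit at most $2\mu$. ∎

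### B. Existence of the Limit in Theorem 2

Fix $a$ and $L$. It suffices to show that $p(n)$ converges almost surely. Call an action *paying* if $q^i_k>0$.

If paying actions are used finitely often, then eventually every $R$ is zero. Each stored response then decays geometrically in its number of uses, so the increments (7) are summable.

Suppose paying actions are used infinitely often. By (6), each use has conditional probability bounded below of giving $R\ge c$ and $T\le N+1$. After such an excursion, the action has probability at least $ac/(L+N+1)$. Complete it to a deterministic policy $\alpha$ by taking the likeliest action in every other state. By the conditional Borel–Cantelli lemma, for some fixed $\xi>0$ there are infinitely many times $n$ at which some $\alpha$ satisfies $J(\alpha)>0$ and $(1-a)p^j_{\alpha_j}(n)\ge\xi$ for all $j$.

At such a time, the conditional probability that $\alpha$ is followed forever is at least

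$$E\prod_{j=1}^N\prod_{m\ge0}\Bigl[1-(1-\xi)\prod_{l=1}^m\Bigl(1-\frac{aR^j_l}{L+T^j_l}\Bigr)\Bigr].$$

Here $(R^j_l,T^j_l)$ describe the successive excursions from $j$ of the chain run under $\alpha$ from $x_n$. The factor $1-a$ in the condition on $\xi$ allows for the one update pending at each state.

For each $j$ these excursions are independent and identically distributed, with positive mean reward. The inner products therefore decay geometrically almost surely, and the expectation is positive. It depends only on $(\alpha,x_n)$, so it is bounded away from zero. By Lévy's zero–one law, some deterministic policy is eventually followed. Every coordinate of $p(n)$ is then eventually monotone. ∎
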